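# Linear-Size Semidefinite Formulations for Two Families of Permutahedra, and for All up to a Minkowski Summand

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P(a)$ be the convex hull of the permutations of $a\in\mathbb R^n$. Goemans proved that its smallest linear extended formulation has $\Theta(n\log n)$ inequalities whenever the entries of $a$ are distinct. We show that semidefinite formulations, measured by the order of the matrix, remove the logarithm entirely in three settings. The optimal size is $\Theta(n)$ if the entries are distinct and grow doubly exponentially ($a_1\ge n^2$, $a_{j+1}\ge a_j^2$). It is $n+O(d\sqrt n)$ if $a$ takes $d\ge2$ values. For arbitrary $a$, size $(32+o(1))n$ suffices after adding a Minkowski summand that itself has a formulation of this size. We also approximate the standard permutahedron within a factor $1-5/n$ in size $O(n)$, an accuracy for which linear formulations need $\Omega(n\log n)$ inequalities. We do not settle whether the standard permutahedron alone has an exact semidefinite formulation of linear size.

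**Keywords** Permutahedron, extended formulations, positive semidefinite rank, sorting networks

**Mathematics Subject Classification (2020)** 90C22, 52B12

## 1 Introduction

A polytope with many facets can often be described concisely as the image of a simpler convex set. When that set is a polyhedron, the least possible number of inequalities is the *extension complexity* $\mathrm{xc}(P)$. When it is an affine section of the cone of positive semidefinite $r\times r$ matrices, the least possible $r$ is the *semidefinite extension complexity* $\mathrm{sxc}(P)$. Diagonal matrices show that $\mathrm{sxc}(P)\le \mathrm{xc}(P)$, and it is natural to ask for which polytopes the second model does better.

Permutahedra are a good test case because their linear complexity is known. For $a\in\mathbb R^n$, write $P(a)$ for the convex hull of the permutations of $a$, and put $P_n=P(1,2,\dots,n)$. Goemans [4] used sorting networks to prove $\mathrm{xc}(P(a))=O(n\log n)$, and counted faces to obtain a matching lower bound for distinct entries. For semidefinite formulations of $P_n$, the recent study of Bhardwaj [1] records the same upper bound and proves a lower bound of $n+\log_3n-O(1)$.

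In this note, we construct semidefinite formulations of size $O(n)$, which is optimal up to a constant factor in dimension $n-1$.

1. If $a$ takes $d\ge 2$ distinct values, then $n\le\mathrm{sxc}(P(a))\le n+2(d-1)\lceil\sqrt n\rceil$ (Theorem 1). For $d=o(\sqrt n)$, this also determines the leading constant.
2. For every $a$, there is a polytope $Z$ such that both $Z$ and $Z+P(a)$ have formulations of size at most $(32+o(1))n$ (Theorem 2). The optimum of a linear function over $P_n$ is therefore exactly the difference of the optima of two semidefinite programs of linear size.
3. If $a_1\ge n^2$ and $a_{j+1}\ge a_j^2$ for all $j$, then $\mathrm{sxc}(P(a))=\Theta(n)$ (Theorem 3). As a consequence, some permutahedron with distinct entries and a formulation of size $O(n)$ approximates $P_n$ within a factor $1-5/n$ (Corollary 1).

Linear formulations need $\Omega(n\log n)$ inequalities for suitable $a$ in the first result, for all $a$ with distinct entries in the second, and throughout the third. For $P_n$ itself, our results require either the summand or the approximation.

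The constructions split the slack of each inequality into many small pieces. Each piece uses a few rows of the matrix of its own, together with a larger set of rows that all pieces share. This makes it affordable to replace the comparators in Goemans's network by gates that sort polynomially many numbers, so that constantly many layers suffice. The last section discusses related work.

## 2 Semidefinite Formulations for Permutahedra

Throughout, $n\ge 2$ and $a_1\le\dots\le a_n$. We write $A(s)=a_1+\dots+a_s$ and $p(S)=\sum_{i\in S}p_i$. For a permutation $\sigma$ of $[n]$, the vertex $a^\sigma$ has coordinates $a_{\sigma(i)}$. By a theorem of Rado [11],

$$P(a)=\{p\in\mathbb R^n:\ p([n])=A(n),\quad p(S)\ge A(|S|)\ \text{ for } \emptyset\ne S\subset[n]\}.\tag{1}$$

For nondecreasing $a$ and $b$, comparing support functions gives $P(a)+P(b)=P(a+b)$. Block diagonal matrices give $\mathrm{sxc}(P+Q)\le \mathrm{sxc}(P)+\mathrm{sxc}(Q)$.

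We begin with the lower bounds. A polytope $P$ of positive dimension with $v(P)$ vertices satisfies

$$\mathrm{xc}(P)\ge\log_2v(P)\qquad\text{and}\qquad \mathrm{sxc}(P)\ge\dim P+1,\tag{2}$$

by [4, Theorem 1] and [6, Proposition 3.2], respectively. A packing argument extends the first bound to approximations of the permutahedron. Let $\bar P_n$ be the translate of $P_n$ centered at the origin.

**Proposition 1** *Every polytope $K$ with $(1-5/n)\bar P_n\subseteq K\subseteq\bar P_n$ satisfies $\mathrm{xc}(K)\ge\frac12n\log_2n-O(n)$.*

*Proof* The vertices of $\bar P_n$ have a common norm $\rho$, with $\rho^2\le n^3/12$. Assign to each vertex $p$ a vertex $q$ of $K$ maximizing $\langle p,q\rangle$. Then $\langle p,q\rangle\ge(1-5/n)\rho^2$ and $\|q\|\le\rho$, so $\|p-q\|^2\le10\rho^2/n\le n^2$. Two vertices assigned to the same $q$ thus differ by an integer vector of $\ell_1$-norm at most $2n^{3/2}$. The number of such vectors is at most

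$$2^n\binom{\lfloor 2n^{3/2}\rfloor+n}{n}=n^{n/2}2^{O(n)}.$$

Hence $v(K)\ge n!\,n^{-n/2}2^{-O(n)}$, and (2) applies. □

Our upper bounds use the factorization theorem of [3,5]. Consider a polytope $P$ of positive dimension, described by linear equations and finitely many inequalities. Let $M(S,\sigma)$ be the slack of inequality $S$ at vertex $\sigma$. A *factorization of size $r$* is an expression $M(S,\sigma)=\operatorname{tr}(U_SV_\sigma)$ with positive semidefinite $r\times r$ matrices $U_S,V_\sigma$. If one exists, then $\mathrm{sxc}(P)\le r$.

The following elementary lemma provides the sharing. Its point is that $N$ is counted only once.

**Lemma 1** *Suppose that $M=\sum_gM_g$ is a finite sum, with*

$$M_g(S,\sigma)=\big\|\psi_g(S)+\Lambda_{g,\sigma}\,\phi_g(S)\big\|^2+q_{g,\sigma}\big(\phi_g(S)\big).\tag{3}$$

*Here $\psi_g(S)\in\mathbb R^N$ and $\phi_g(S)\in\mathbb R^{r_g}$ do not depend on $\sigma$, while the matrix $\Lambda_{g,\sigma}$ and the positive semidefinite quadratic form $q_{g,\sigma}$ do not depend on $S$. Then $M$ has a factorization of size $N+\sum_gr_g$.*

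*Proof* Work in $\mathbb R^N\oplus\bigoplus_g\mathbb R^{r_g}$. Let $u_g(S)$ have $\psi_g(S)$ in the first block, $\phi_g(S)$ in block $g$, and zeros elsewhere. Put $U_S=\sum_gu_g(S)u_g(S)^{\mathsf T}$. Let $V_\sigma$ be the matrix of the positive semidefinite form

$$(\xi_0,(\xi_g)_g)\ \mapsto\ \Big\|\xi_0+\sum_g\Lambda_{g,\sigma}\xi_g\Big\|^2+\sum_gq_{g,\sigma}(\xi_g).$$

This form takes the value $M_g(S,\sigma)$ at $u_g(S)$. Summing over $g$ gives $\operatorname{tr}(U_SV_\sigma)=M(S,\sigma)$. □

Vectors $\psi_g$ with fewer than $N$ coordinates will be padded with zeros. Our first application needs no network.

**Theorem 1** *If $a\in\mathbb R^n$ takes $d\ge2$ distinct values, then*

$$n\le\mathrm{sxc}(P(a))\le n+2(d-1)\lceil\sqrt n\rceil.$$

For example, take $d=\lfloor n^{1/3}\rfloor$ values with multiplicities as equal as possible. Then $P(a)$ has at least $(d!)^{\lfloor n/d\rfloor}$ vertices. Its linear extension complexity is $\Theta(n\log n)$, whereas its semidefinite extension complexity is $(1+o(1))n$.

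*Proof* The lower bound follows from (2). Let the values be $b_1<\dots<b_d$, and put $\gamma_t=b_{t+1}-b_t$. Given a nonempty $S$, let $x$ be its indicator vector and let $\theta=a_{|S|}$. For $t\in[d-1]$, let $y_t=1$ if $b_t<\theta$, and $y_t=0$ otherwise.

Every vertex $p=a^\sigma$ satisfies $\sum_i(\theta-p_i)_+=|S|\theta-A(|S|)$. Therefore

$$
\begin{aligned}
p(S)-A(|S|)&=\sum_i\big[x_i(p_i-\theta)_++(1-x_i)(\theta-p_i)_+\big]\\
&=\sum_i\Big[\sum_{t:\,b_t<p_i}\gamma_t(x_iy_t-x_i)^2+\sum_{t:\,b_t\ge p_i}\gamma_t(x_iy_t-y_t)^2\Big].
\end{aligned}
$$

Put $k=\lceil\sqrt n\rceil$, and partition $[n]$ into at most $k$ groups of size at most $k$. The terms with $i$ in a group $g$ have the form (3), with $q_{g,\sigma}=0$ and

$$\psi_g=(\sqrt{\gamma_t}\,x_iy_t)_{i\in g,\ t\in[d-1]},\qquad \phi_g=\big((x_i)_{i\in g},\,y\big).$$

Lemma 1 applies with $N=k(d-1)$ and $\sum_gr_g\le n+k(d-1)$. □

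To treat distinct entries, we use sorting networks with large gates. A *sorter* returns its inputs in nondecreasing order. A *layer* partitions $n$ incoming wires among sorters, possibly of size one, and its $n$ outgoing wires feed the next layer. A sequence of layers is a sorting network if the final wires, in a fixed order, are sorted for every input.

Leighton's columnsort [9] sorts $2s^3$ numbers in four layers of sorters of size at most $2s^2$. For other input sizes, pad with copies of $+\infty$ and delete the wires that carry them; these wires do not depend on the remaining inputs. Substituting the construction into itself gives, for each fixed $j$, a sorting network on $n$ inputs with

$$4^j\text{ layers and sorters of size }O\big(n^{(2/3)^j}\big).\tag{4}$$

Fix a network with $L$ layers. Given $S$ and $\sigma$, we run it twice. In the first run, input $i$ receives a token $i$ of rank $\sigma(i)$, and tokens are sorted by rank. In the second, the inputs receive the indicator vector of $S$, and every sorter puts ones before zeros.

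Consider a sorter $g$ with $k$ inputs. Let $\phi_g(S)\in\{0,1\}^{2k}$ list its input and output bits in a fixed order. This vector does not depend on $\sigma$. Now number its input wires by increasing rank of their tokens, and let $x_1,\dots,x_k$ be the input bits in this numbering. If $c=c_g(S)$ of them are ones, the output is $y=(1^c,0^{k-c})$. Put

$$\delta=\delta^g=x-y.$$

Then $\sum_j\delta_j=0$. Moreover, $x$, $y$ and $\delta$ are linear functions of $\phi_g(S)$, with coefficients depending only on $\sigma$.

Attach a weight $w_i$ to each token $i$, and write $w_{g,j}$ for the weight of the token of $j$th smallest rank in $g$. Let $\Phi_\ell(w)$ be the sum of bit times weight over the wires entering layer $\ell$, where $\ell=L+1$ refers to the final wires. By definition,

$$\Phi_\ell(w)-\Phi_{\ell+1}(w)=\sum_{g\text{ in layer }\ell}\ \sum_jw_{g,j}\,\delta^g_j.\tag{5}$$

Also $\Phi_1(w)=w(S)$ and $\Phi_{L+1}(a^\sigma)=A(|S|)$. We must therefore bring sums $\sum_jv_j\delta_j$ into the form (3). The difficulty is that the weights $v_j$ reaching a sorter depend on $\sigma$, while $\psi_g$ may not. We first handle weights that are almost equally spaced.

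**Lemma 2** *For a sorter $g$ with $k$ inputs, there is a map $S\mapsto\psi_g(S)\in\mathbb R^{k^2}$ with the following property. If the numbers $v_1,\dots,v_k$, which may depend on $\sigma$, satisfy $|v_{t+1}-v_t-1|\le1/(2\sqrt k)$ for $t<k$, then $\sum_jv_j\delta_j$ has the form (3).*

*Proof* Let $\psi_g$ list all products of an input bit and an output bit. For $i,t\in[k]$, define

$$(z_{it},\varepsilon_{it})=\begin{cases}\big((1-x_i)y_t,\ -1\big)&\text{if }i\le t,\\ \big(x_i(1-y_t),\ +1\big)&\text{if }i>t.\end{cases}$$

Each $z_{it}$ is $0$ or $1$, and

$$\sum_iz_{it}=\sum_{i>t}\delta_i,\qquad z_{it}\,\varepsilon_{it}\delta_i=z_{it},\qquad 2\sum_iz_{ii}=\sum_i\delta_i^2.\tag{6}$$

For the first two identities, distinguish two cases. If $y_t=1$, then $\delta_i=-(1-x_i)$ for $i\le t$, and we use $\sum_i\delta_i=0$. If $y_t=0$, then $\delta_i=x_i$ for $i>t$. The third identity holds because $z_{ii}=1$ exactly when $\delta_i=-1$.

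Put $\gamma_t=v_{t+1}-v_t$ for $t<k$, and $\gamma_k=1$. Summation by parts and (6) give $\sum_jv_j\delta_j=\sum_{i,t}\gamma_tz_{it}$. Set

$$\lambda_{it}=\tfrac12(\gamma_t-1)-\tfrac14\mathbf 1[i=t].$$

Expanding the squares and using (6), we obtain

$$\sum_jv_j\delta_j=\sum_{i,t}\big(z_{it}+\lambda_{it}\varepsilon_{it}\delta_i\big)^2+\sum_i\Big(\frac14-\sum_t\lambda_{it}^2\Big)\delta_i^2.$$

By the triangle inequality, $(\sum_t\lambda_{it}^2)^{1/2}\le\frac14+\frac14$. The last sum is thus a positive semidefinite form in $\phi_g$. Finally, $-(z_{it}+\lambda_{it}\varepsilon_{it}\delta_i)$ is the coordinate $x_iy_t$ of $\psi_g$ plus a linear function of $\phi_g$, and each coordinate of $\psi_g$ occurs once. □

A suitable Minkowski summand makes the weights almost equally spaced in every sorter.

**Theorem 2** *For every $n$, there is a polytope $Z_n\subset\mathbb R^n$, whose vertices have integer coordinates bounded by a polynomial in $n$, such that*

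$$\mathrm{sxc}(Z_n+P(a))\le32n+O(n^{8/9})$$

*whenever $a_n-a_1\le n$. In particular, the bound holds for $Z_n$ and for $Z_n+P_n$.*

Scaling $Z_n$ extends the theorem to arbitrary $a$. No summand gives such a saving for linear formulations: if the entries of $a$ are distinct, then $Q+P(a)$ has at least $n!$ vertices for every polytope $Q$, and (2) applies.

*Proof* Use (4) with $j=2$, so that $L=16$ and the sorters have size $O(n^{4/9})$. Put $\omega_\ell=(4n^2)^{L+1-\ell}$ for $1\le\ell\le L+1$. Given $\sigma$, let $\rho^\ell_i$ be the position of token $i$ among the outputs of its sorter in layer $\ell$. Define

$$w^{L+1}=a^\sigma,\qquad w^\ell=\omega_\ell\rho^\ell+w^{\ell+1},\qquad p^\sigma=w^1.$$

The quantity $\Phi_{\ell+1}(\rho^\ell)$ is the sum of $\binom{c_g(S)+1}{2}$ over the sorters of layer $\ell$. Hence

$$f(S)=A(|S|)+\sum_{\ell=1}^L\omega_\ell\,\Phi_{\ell+1}(\rho^\ell)$$

does not depend on $\sigma$. Applying (5) to $w^\ell$ and summing over $\ell$ gives

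$$p^\sigma(S)-f(S)=\sum_{\ell=1}^L\ \sum_{g\text{ in layer }\ell}\ \sum_jw^\ell_{g,j}\,\delta_j^g.\tag{7}$$

Any two coordinates of $w^{\ell+1}$ differ by at most

$$n(\omega_{\ell+1}+\dots+\omega_{L+1})\le2n\omega_{\ell+1}=\omega_\ell/(2n).$$

For $g$ in layer $\ell$ we have $\rho^\ell_{g,j}=j$, so the numbers $v_j=w^\ell_{g,j}/\omega_\ell$ satisfy the hypothesis of Lemma 2. After multiplying $\psi_g$ by $\sqrt{\omega_\ell}$, each innermost sum in (7) has the form (3). By Lemma 1, the matrix (7) has a factorization of size $2Ln+O(n^{8/9})$. In particular, it is nonnegative.

It remains to identify the polytope

$$R=\{p:\ p([n])=f([n]),\quad p(S)\ge f(S)\ \text{ for }\emptyset\ne S\subset[n]\}.$$

Suppose that $S=\{i:\sigma(i)\le s\}$ for some $s\in[n]$. Then a wire carries a one exactly when its token has rank at most $s$. All $\delta^g$ vanish, and $p^\sigma(S)=f(S)$. In particular, $p^\sigma\in R$.

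For a suitable $\sigma$, any given objective is a nonnegative combination of the indicator vectors of these sets, plus a multiple of the all-ones vector. It is then minimized over $R$ at $p^\sigma$, and over $P(a)$ at $a^\sigma$. Thus $R=\operatorname{conv}\{p^\sigma\}$, and (7) is its slack matrix.

Let $Z_n$ be the polytope $R$ obtained for $a=0$. The same objective is minimized over $Z_n$ at the integer point $\sum_\ell\omega_\ell\rho^\ell=p^\sigma-a^\sigma$, whose coordinates are $O(n^{33})$. The minimum over $R$ is therefore the sum of the minima over $Z_n$ and $P(a)$ for every objective, which proves $R=Z_n+P(a)$. □

When the entries grow quickly enough, the summand can be dropped.

**Theorem 3** *There is an absolute constant $C$ such that $n\le\mathrm{sxc}(P(a))\le Cn$ whenever $a_1\ge n^2$ and $a_{j+1}\ge a_j^2$ for $j<n$.*

An example is $a_j=n^{2^j}$. These polytopes have $n!$ vertices, so their linear extension complexity is $\Theta(n\log n)$.

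The proof needs a second way of treating a sorter. Whenever $\delta_j=-1$, there is an $i>j$ with $\delta_i=1$. We express this fact as an algebraic identity, and use the much larger weight $v_i$ to pay for the negative term $v_j\delta_j$.

**Lemma 3** *There is an increasing polynomial $m=m(k)$ such that every sorter $g$ with $k$ inputs has a map $S\mapsto\psi_g(S)\in\mathbb R^{m^2}$ with the following property. Put $v_0=1$. If the numbers $v_1,\dots,v_k$, which may depend on $\sigma$, satisfy $v_j\ge4m^9v_{j-1}^2$ for $j\in[k]$, then $\sum_{j=1}^kv_j\delta_j$ has the form (3).*

*Proof* We first choose a family $\mathcal H$ of Boolean functions of the input bits, independently of $\sigma$. All formulas below have binary AND and OR gates, with literals at the leaves. The variable at a leaf $\nu$ is denoted by $x_{i(\nu)}$.

Valiant [13] proved that majority has monotone formulas of polynomial size. By fixing inputs, we obtain for each $c\in[k]$ a monotone formula $F_c$ of size polynomial in $k$ that tests whether at least $c$ bits are ones. For a leaf $\nu$ of $F_c$, let $\kappa_\nu(x)$ be the indicator of the following event: $F_c(x)=1$, and at every OR gate the path from the root to $\nu$ takes the first child that is true at $x$. This is a conjunction of subformulas and negated subformulas, so it has a formula of polynomial size. Note that $\kappa_\nu(x)=1$ implies $x_{i(\nu)}=1$.

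Let $\mathcal H_0$ consist of all variables $x_i$ and all functions $(1-x_j)\kappa_\nu(x)$. Fix a formula of polynomial size for each member. In each of these formulas, let $f_\nu$ be the function computed at node $\nu$, and define $\alpha_\nu$ from the root downward. At the root, $\alpha_\nu=1$. If $\nu$ has left child $\nu'$ and right child $\nu''$, put

$$\alpha_{\nu'}=\alpha_\nu,\qquad \alpha_{\nu''}=\alpha_\nu\,\tilde f_{\nu'}.$$

Here $\tilde f$ means $f$ if $\nu$ is an AND gate, and $1-f$ if it is an OR gate. Let $\mathcal H$ consist of $\mathcal H_0$ and the functions $\alpha_\nu$ at all leaves. Choose $m$ to bound $k$, $|\mathcal H|$, and the number of leaves of each formula used.

Now fix $\sigma$ and $c\in[k]$, and consider inputs $x$ with exactly $c$ ones. The vector $y=(1^c,0^{k-c})$ is then fixed. We also regard it as an assignment to the input wires, numbered by rank. Call an expression $\pm\delta_ih(x)$ with $h\in\mathcal H$ a *term of index $i$*, and put $z_j=\mathbf 1[\delta_j=-1]$.

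*Claim 1. On these inputs, $z_j$ is a sum of at most $m$ terms, all of index greater than $j$.*

If $j>c$, then $z_j=0$. Otherwise $z_j=1-x_j$. Obtain $y'$ from $y$ by changing bit $j$ to zero, so that $F_c(x)=1$ and $F_c(y')=0$. Following Karchmer and Wigderson [8], walk down $F_c$, taking the first child true at $x$ at an OR gate, and the first child false at $y'$ at an AND gate. Every node visited is true at $x$ and false at $y'$.

Let $\mathcal L$ be the set of leaves whose paths obey the rule at all AND gates. This set does not depend on $x$, and $y'_{i(\nu)}=0$ for $\nu\in\mathcal L$. The walk ends at the unique $\nu\in\mathcal L$ with $\kappa_\nu(x)=1$. Thus

$$z_j=\sum_{\nu\in\mathcal L}(1-x_j)\kappa_\nu(x).$$

Leaves with $i(\nu)=j$ contribute zero. For the others, $i(\nu)>c\ge j$, and $\delta_{i(\nu)}=1$ whenever $\kappa_\nu(x)=1$. We may therefore multiply each remaining summand by $\delta_{i(\nu)}$, which proves the claim.

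*Claim 2. On these inputs, $h(x)-h(y)$ is a sum of at most $m$ terms for every $h\in\mathcal H$.*

Work in the formula of a member of $\mathcal H_0$. At either kind of gate,

$$f_\nu(x)-f_\nu(y)=\big(f_{\nu'}(x)-f_{\nu'}(y)\big)\tilde f_{\nu''}(y)+\tilde f_{\nu'}(x)\big(f_{\nu''}(x)-f_{\nu''}(y)\big).$$

At a leaf, $\alpha_\nu(x)(f_\nu(x)-f_\nu(y))$ is the term $\pm\delta_{i(\nu)}\alpha_\nu(x)$. Induction upward shows that, at any node $\nu$, this expression is a sum of at most one term for each leaf below $\nu$. Taking the root proves the claim for $\mathcal H_0$. Next,

$$\alpha_{\nu''}(x)-\alpha_{\nu''}(y)=\big(\alpha_\nu(x)-\alpha_\nu(y)\big)\tilde f_{\nu'}(y)\pm\alpha_{\nu'}(x)\big(f_{\nu'}(x)-f_{\nu'}(y)\big).$$

Induction downward now shows that $\alpha_\nu(x)-\alpha_\nu(y)$ is a sum of at most one term for each leaf to the left of $\nu$. This proves the claim.

We now combine the different values of $c$. Write $|x|$ for the number of ones in $x$. Define $\psi_g$ and $\Delta$, with coordinates indexed by $\mathcal H\times[k]$, by

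$$(\psi_g)_{h,c}=\mathbf 1[|x|=c]\,h(x),\qquad \Delta_{h,c}=\mathbf 1[|x|=c]\,\big(h(x)-h(y)\big).$$

We have $\mathbf 1[|x|=c]=y_c-y_{c+1}$, where $y_{k+1}=0$. For given $c$, the value $h(y)$ depends only on $\sigma$. Hence $\Delta$ equals $\psi_g$ plus a linear function of $\phi_g$ with coefficients depending only on $\sigma$.

Since $\delta_i=(1-2y_i)\delta_i^2$, each term can be rewritten as

$$\mathbf 1[|x|=c]\,\delta_ih(x)=\delta_i\Delta_{h,c}+\beta\,\delta_i\Delta_{x_i,c},$$

where $\beta\in\{0,\pm1\}$ is the value of $h(y)(1-2y_i)$ at $y=(1^c,0^{k-c})$. Furthermore, the functions in $\mathcal H$ are Boolean, so

$$\|\Delta\|^2=\sum_{h\in\mathcal H}(1-2h(y))\big(h(x)-h(y)\big).$$

Apply the two claims and sum over $c$. We obtain vectors $\mu_i^j$, for $0\le j<i\le k$, that depend only on $\sigma$, have norm at most $2m^3$, and satisfy

$$\|\Delta\|^2=\sum_i\delta_i\langle\mu_i^0,\Delta\rangle,\qquad z_j=\sum_{i>j}\delta_i\langle\mu_i^j,\Delta\rangle\quad(j\in[k]).\tag{8}$$

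These identities also hold for $x=0$, where all their terms vanish.

Put $\lambda_i=\frac12\mu_i^0+\sum_{1\le j<i}v_j\mu_i^j$. By (8),

$$\Big\|\Delta-\sum_i\delta_i\lambda_i\Big\|^2=-2\sum_jv_jz_j+\Big\|\sum_i\delta_i\lambda_i\Big\|^2.$$

As $\delta_j=\delta_j^2-2z_j$, it follows that

$$\sum_jv_j\delta_j=\Big\|\Delta-\sum_i\delta_i\lambda_i\Big\|^2+\bigg[\sum_iv_i\delta_i^2-\Big\|\sum_i\delta_i\lambda_i\Big\|^2\bigg].$$

We have $\|\lambda_i\|\le2m^3kv_{i-1}$, and hence $k\|\lambda_i\|^2\le4m^9v_{i-1}^2\le v_i$. By the Cauchy–Schwarz inequality, the bracket is nonnegative for every real vector $\delta$. It is therefore a positive semidefinite form in $\phi_g$, and the last display has the form (3). □

*Proof of Theorem 3* The lower bound follows from (2). For the upper bound, fix $j$ in (4) large enough that the largest sorter size $k$ satisfies $4m(k)^9\le n$ for all sufficiently large $n$. The number $L=4^j$ of layers is an absolute constant. The finitely many smaller $n$ are covered by the description (1), after increasing $C$.

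Replace $a$ by $a/n$, which does not change $\mathrm{sxc}(P(a))$. Now $a_1\ge n$ and $a_{i+1}\ge na_i^2$, and every subsequence has the same two properties. The weights $w=a^\sigma$ reaching any sorter thus satisfy the hypothesis of Lemma 3. Summing (5) over the layers writes the slack $a^\sigma(S)-A(|S|)$ as a sum of expressions (3), with $N\le m(k)^2\le n$ and $\sum_gr_g=2Ln$. Lemma 1 gives $\mathrm{sxc}(P(a))\le(2L+1)n$. □

Combining Theorems 1 and 3 yields permutahedra with distinct entries that are very close to the standard one.

**Corollary 1** *For every $n\ge6$, there is a vector $a$ with distinct entries such that $\mathrm{sxc}(P(a))=O(n)$ and*

$$(1-5/n)\bar P_n\subseteq P(a)\subseteq\bar P_n.$$

By Proposition 1, no linear formulation of size $o(n\log n)$ reaches this accuracy.

*Proof* The centered vector defining $\bar P_n$ has partial sums $-H(s)$, where $H(s)=s(n-s)/2$. Cut it into consecutive blocks at $\lfloor n/2\rfloor$, at $\lceil n/2\rceil$, and at $j^2$ and $n-j^2$ for all integers $j\ge0$ with $j^2\le n/2$. Replace every entry by the average of its block. The resulting vector $b$ is nondecreasing and takes $O(\sqrt n)$ values, so $\mathrm{sxc}(P(b))=O(n)$ by Theorem 1.

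For $s$ between consecutive cuts $l$ and $r$, the $s$th partial sum of $b$ is $-H(s)+(s-l)(r-s)/2$. If $l<s<r$ and $s\le n/2$, then $l=j^2$ and $r\le(j+1)^2$ for some $j\ge1$. Hence

$$\frac{(s-l)(r-s)}2\le\frac{j(j+1)}2\le s\le\frac4nH(s).$$

The case $s>n/2$ is symmetric. By (1), we have $(1-4/n)\bar P_n\subseteq P(b)\subseteq\bar P_n$.

Take a vector from Theorem 3, center it, and scale it down to a strictly increasing vector $e$ with $0\in P(e)\subseteq\bar P_n$. Then $a=(1-1/n)b+e/n$ is strictly increasing, and

$$P(a)=(1-1/n)P(b)+P(e)/n.$$

This sum has a formulation of size $O(n)$. It lies in $\bar P_n$ and contains $(1-1/n)(1-4/n)\bar P_n$, which contains $(1-5/n)\bar P_n$. □

## 3 Related work

The use of sorting networks to formulate permutahedra is due to Goemans [4]. For comparators, the telescoping identity (5) is the slack-matrix form of his construction; see Szusterman [12, Section 4]. Describing a polytope as a Minkowski difference of two polytopes with small formulations is the *virtual extension complexity* of Hertrich and Loho [7], studied further in [2]. In that language, Theorem 2 shows that the semidefinite version of this quantity is $\Theta(n)$ for $P_n$, while the linear version is $\Theta(n\log n)$. Lemma 1 saves by treating many pieces together. Savings for Cartesian products also occur in linear formulations, by different constructions; see Liu [10].

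The closest work on semidefinite formulations is that of Bhardwaj [1]. It shows that a polytope with $n!$ vertices needs factorizations of size $\Omega(n\log n)$ if the vertex factors $V_\sigma$ have bounded rank. Theorem 3 shows that the rank hypothesis cannot be removed, even for permutahedra. The polytopes in that theorem have the same face lattice and normal fan as $P_n$, so no argument based only on these data can give a superlinear lower bound on $\mathrm{sxc}(P_n)$. By Theorem 2 and Corollary 1, the same is true of arguments that remain valid after adding a Minkowski summand or after approximating within a factor $1-5/n$. We leave open whether $\mathrm{sxc}(P_n)=O(n)$.
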